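# Can Bayesian Machines Learn Whatever Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the true law of a data sequence belongs to a given class, and that some machine forecasts well under every law in the class. We determine whether a Bayesian machine, with a prior on that class, can do as well. In cumulative logarithmic loss, the price of being Bayesian is one nat up to any finite horizon, and this constant is optimal. Over an infinite horizon the price can be kept below any prescribed function increasing to infinity. This replaces the known $O(\log n)$ bound and matches the known lower bound. Whatever can be learned in time average can be learned by a Bayesian machine. Without time averaging this fails, even for classes that a fair coin learns. These results answer questions of D. Ryabko (2010, 2019).

## 1. Introduction

A standard way to build a forecasting machine is to list the possible laws of the data, put a prior on them, and condition on the observations. A poor prior may give poor forecasts. This paper asks whether the method itself loses anything when the prior is chosen as well as possible. We allow arbitrary classes of laws on a finite alphabet, with no assumption of independence or stationarity.

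D. Ryabko (2010) proved that if any machine learns a class, then some Bayesian machine learns it, provided that learning is measured in total variation over the whole future or in expected time-averaged Kullback–Leibler (KL) divergence. He asked what happens for other criteria.

**Question 1.** Does the same hold without time averaging, with probability one in place of expectation, or with absolute distance in place of KL divergence?

D. Ryabko (2019) then proved that a Bayesian machine can match the expected cumulative loss of any given machine up to $O(\log n)$ after $n$ observations. He also proved that the excess loss may have to tend to infinity, but with no rate, and left the gap open.

**Question 2.** How fast must the excess loss grow?

We answer both questions. The approach comes from Kim (2024), who separates what a machine is *self-assured* of, under its own probability, from what is *truly guaranteed*, under the true probability. Kim studies this gap through a game in which Nature may move after seeing the machine, and traces the failure of learning to the machine's beliefs about Nature's last change of mind. We apply these ideas to the choice of a prior. No theorem of that paper is used.

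The argument runs as follows. We first prove two lemmas that turn an inequality of which every machine is self-assured into one that is truly guaranteed for a suitable prior. They give all the positive results. We then construct a class in which Nature acts infinitely often but may pause for as long as she likes. Every Bayesian machine on this class is certain that each pause will end. Nature defeats it by pausing until it mistakes a coincidence for her next move.

## 2. Notations and Definitions

Let $\mathcal X$ be an alphabet with $m$ letters, $2\le m<\infty$. Nature generates $X_1,X_2,\ldots$ according to a law $P$ on $\mathcal X^{\mathbb N}$. We write $X^n=(X_1,\ldots,X_n)$, and $P(x)$ for the probability that the sequence begins with the word $x$. Logarithms are natural.

A *class* $\mathcal C$ is a nonempty set of laws. A word is *possible* if some member of $\mathcal C$ gives it positive probability. The space of all laws is compact and metrizable under convergence on every word. A class is *closed* if it is closed in this topology.

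**Definition 2.1.** A *machine* $\Pi$ assigns to each word $x$ a forecast $\Pi(\cdot\mid x)$ of the next letter. The product of its forecasts defines a law, also written $\Pi$.

We impose no computability requirement on machines.

**Definition 2.2.** A machine is *Bayesian on* $\mathcal C$ if its law is $\int P\,dw(P)$ for a Borel probability measure $w$ concentrated on $\mathcal C$. It is *discrete* if $w$ is concentrated on a countable set, and *finite* if $w$ is concentrated on a finite set.

Write $P_t=P(\cdot\mid X^{t-1})$ and $\Pi_t=\Pi(\cdot\mid X^{t-1})$. The error on day $t$ is measured by absolute distance or by KL divergence:
$$a_t(P,\Pi)=\frac12\sum_{s\in\mathcal X}|P_t(s)-\Pi_t(s)|,\qquad d_t(P,\Pi)=\sum_{s\in\mathcal X}P_t(s)\log\frac{P_t(s)}{\Pi_t(s)}.$$
Pinsker's inequality gives $2a_t^2\le d_t$. The averages over the first $n$ days are written $\bar a_n$ and $\bar d_n$. The cumulative loss is
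$$L_n(P,\Pi)=E_P\sum_{t\le n}d_t(P,\Pi)=E_P\log\frac{P(X^n)}{\Pi(X^n)}.$$

**Definition 2.3.** Let $\ell$ be $a$ or $d$. A machine $\Pi$ *learns* $\mathcal C$ *day by day* if $\ell_t(P,\Pi)\to0$ for every $P\in\mathcal C$. It learns $\mathcal C$ *on average* if $\bar\ell_n(P,\Pi)\to0$ for every $P\in\mathcal C$. In either case, convergence may be required $P$-*almost surely* or *in mean*.

This gives eight criteria. The theorem of D. Ryabko (2010) covers one of them, $E_P\bar d_n\to0$. Question 1 concerns the other seven.

## 3. Kinds of Guarantees and Learning

### 3.1 Self-Assurance vs. True Guarantee

Following Kim (2024), we call a statement *self-assured* if it holds under the machine's law $\Pi$. We call it *truly guaranteed* if it holds under every $P\in\mathcal C$.

Two inequalities are self-assured for every machine. First, no rival machine $R$ is expected to fit the data better. For $0<\theta<1$, Hölder's inequality gives
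$$E_\Pi\left(\frac{R(X^n)}{\Pi(X^n)}\right)^{\theta}\le1. \tag{1}$$

Second, nobody is expected to become rich by betting at the machine's odds.

**Definition 3.1.** A *continuous betting rule* assigns to each machine $\Pi$ a nonnegative function $Z^\Pi$ on words such that:

- $Z^\Pi$ equals $1$ at the empty word;
- $\sum_s\Pi(s\mid x)Z^\Pi(xs)=Z^\Pi(x)$ for every $x$;
- $Z^\Pi(x)$ is a continuous function of the forecasts at the proper prefixes of $x$.

Ville's inequality says that $\Pi(\sup_n Z^\Pi(X^n)\ge y)\le1/y$. Integrating it gives
$$E_\Pi\sup_n\sqrt{Z^\Pi(X^n)}\le2. \tag{2}$$

This is a betting form of Dawid's (1982) theorem that a forecaster expects to be calibrated. The example of Oakes (1985) shows that such an expectation need not be met when Nature responds to the machine.

### 3.2 When Does Self-Assurance Become a True Guarantee?

For a suitable prior, both inequalities survive Nature's response, with larger constants.

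**Lemma 3.2.** Let $\mathcal C$ be any class and $R$ any machine. Let $N\ge1$, $0<\theta<1$ and $c>1/(1-\theta)$. There is a finite Bayesian machine $\Pi$ on $\mathcal C$, positive on all possible words of length at most $N$, such that
$$E_P\left(\frac{R(X^n)}{\Pi(X^n)}\right)^{\theta}\le c\qquad\text{for all }P\in\mathcal C\text{ and all }n\le N.$$

The point is that $c$ does not depend on $N$. Mixing $N$ priors, one for each horizon, would cost a factor $N^\theta$. We instead pass through the horizons backwards, from $N$ to $1$. At each horizon we add weight to any law with which Nature could violate the inequality. The added weight is paid for by an increase in the affinity between the mixture and $R$. Shortening the horizon never decreases this affinity, so one budget pays for all horizons.

**Lemma 3.3.** Let $\mathcal C$ be closed and let $Z$ be a continuous betting rule. There is a Bayesian machine $\Pi$ on $\mathcal C$ such that
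$$E_P\sup_n\sqrt{Z^\Pi(X^n)}\le4\qquad\text{for all }P\in\mathcal C.$$

**Remark 3.4.** Lemma 3.3 is a known fixed-point argument, carried out within the mixtures over $\mathcal C$. The origins of both lemmas are discussed in Appendix B.

## 4. Can Bayesian Machines Learn Whatever Can Be Learned?

### 4.1 What Does It Cost to Be Bayesian?

We begin with Question 2.

**Theorem 4.1.** Let $\mathcal C$ be any class and $R$ any machine.

(i) For every $N$ and every $\varepsilon>0$, some finite Bayesian machine $\Pi$ on $\mathcal C$ satisfies
$$L_n(P,\Pi)\le L_n(P,R)+1+\varepsilon\qquad\text{for all }P\in\mathcal C,\ n\le N.$$

(ii) For every nondecreasing unbounded function $g$ with $g(1)>1$, some discrete Bayesian machine $\Pi$ on $\mathcal C$ satisfies
$$L_n(P,\Pi)\le L_n(P,R)+g(n)\qquad\text{for all }P\in\mathcal C,\ n\ge1.$$

(iii) If $\mathcal C$ is closed, some Bayesian machine $\Pi$ on $\mathcal C$ satisfies
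$$L_n(P,\Pi)\le L_n(P,R)+1\qquad\text{for all }P\in\mathcal C,\ n\ge1.$$

By the lower bound of D. Ryabko (2019), recalled in Appendix C, the function $g$ in (ii) cannot be replaced by a constant. Part (ii) shows that no rate can be added to that lower bound. The constant in (i) and (iii) is also best possible.

**Theorem 4.2.** For every $\varepsilon>0$ there are a finite class $\mathcal C$ of binary laws, a machine $R$ and a horizon $N$ with the following property. For every Bayesian machine $\Pi$ on $\mathcal C$, there are $P\in\mathcal C$ and $n\le N$ with $L_n(P,R)<\infty$ and
$$L_n(P,\Pi)\ge L_n(P,R)+1-\varepsilon.$$

### 4.2 Learning on Average

We now turn to Question 1. For time averages, a Bayesian machine can even turn learning in absolute distance into learning in KL divergence.

**Theorem 4.3.** For every class $\mathcal C$ and machine $R$, there is a discrete Bayesian machine $\Pi$ on $\mathcal C$ such that, for every $P\in\mathcal C$:

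(i) if $E_P\bar a_n(P,R)\to0$, then $E_P\bar d_n(P,\Pi)\to0$;

(ii) if $\bar a_n(P,R)\to0$ $P$-almost surely, then $\bar d_n(P,\Pi)\to0$ $P$-almost surely.

Part (ii) requires more than a good likelihood along the observed path. The divergence $d_t$ also charges the machine for letters that could have occurred but did not. We control these by making the mixture compete with smoothed copies of its own components.

**Corollary 4.4.** Under each of the four averaged criteria, a class that is learned by some machine is learned by a discrete Bayesian machine on that class.

### 4.3 Learning Day by Day

Without averaging, the answer changes. Let $\mathcal X=\{0,1\}$, and let $U$ be the machine that always forecasts $1/2$.

**Counterexample 1.** Divide time into blocks $n=1,2,\ldots$. Block $n$ consists of a *test segment* of $2n$ bits followed by a *signal segment* of $n^3$ bits. Call the signal *high* if its proportion of ones is at least $\frac12+\frac1{8n}$. Let $K_n$ be the number of high signals observed before block $n$, and put
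$$\delta_n=4^{-K_n-1}.$$

Nature chooses a set $A\subseteq\mathbb N$ of blocks in which she acts. Given the earlier blocks, the law $P_A$ generates block $n$ as follows.

- If $n\notin A$, all its bits are independent and fair.
- If $n\in A$, the test segment is set to all ones with probability $\delta_n$, and otherwise consists of independent fair bits. Independently of this, the signal bits are independent and equal $1$ with probability $\frac12+\frac1{4n}$.

Let $\mathcal C_1=\{P_A: A\text{ is infinite}\}$. Every word has positive probability under every $P_A$, so a prior determines all the forecasts of its Bayesian machine.

**Theorem 4.5.** The machine $U$ learns $\mathcal C_1$ under all eight criteria. However, for every Bayesian machine $\Pi$ on $\mathcal C_1$, discrete or not, there is $P\in\mathcal C_1$ such that, $P$-almost surely,
$$P_t(1)\to\tfrac12\qquad\text{and}\qquad\limsup_{t\to\infty}\Pi_t(1)=1.$$
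In particular, no Bayesian machine on $\mathcal C_1$ learns it day by day almost surely, in either distance.

The reason is the machine's certainty that Nature will act again. If she pauses forever, its probabilities that she acts in the next block must have an infinite sum. During the pause, $\delta_n$ stops decreasing. The machine's probabilities of a forced run of ones therefore also have an infinite sum. Sooner or later, fair bits produce a run long enough to convince it. Nature waits for this, acts once, and pauses again.

The closure of $\mathcal C_1$ also contains the laws $P_F$ with $F$ finite, under which Nature has a last move. The omission of such limits is essential to the counterexample.

**Theorem 4.6.** Let $\mathcal C$ be a closed class on any finite alphabet. If some machine learns $\mathcal C$ day by day, almost surely, in absolute distance, then some Bayesian machine on $\mathcal C$ does so.

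For convergence in mean, even closedness is not enough.

**Counterexample 2.** Divide time into stages $k=1,2,\ldots$. Stage $k$ has $N_k=k\,9^{k^3+1}$ rounds. Each round consists of $k^3$ signal bits followed by one test bit. The signal is *high* if its proportion of ones is at least $\frac12+\frac1{8k}$.

Nature chooses one *special* round $i_k\in\{1,\ldots,N_k\}$ in each stage. The rounds are then generated independently.

- In an ordinary round, the signal bits are independent and fair. The test bit equals $1$ with probability $3/4$ if the signal is high, and is fair otherwise.
- In the special round, the signal bits are independent and equal $1$ with probability $\frac12+\frac1{4k}$. The test bit is fair whatever the signal.

Let $\mathcal C_2$ be the class of these laws, over all sequences $(i_k)$.

**Theorem 4.7.** The class $\mathcal C_2$ is closed, and $\sup_{P\in\mathcal C_2}E_Pd_t(P,U)\to0$. However, for every Bayesian machine $\Pi$ on $\mathcal C_2$ there is $P\in\mathcal C_2$ with
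$$\limsup_{t\to\infty}E_Pa_t(P,\Pi)\ge\tfrac14.$$
In particular, no Bayesian machine on $\mathcal C_2$ learns it day by day in mean, in either distance.

## 5. Conclusion

We have determined when a successful machine can be replaced by a Bayesian machine on the same class.

- In cumulative loss, the replacement costs one nat over any finite horizon and an arbitrarily slowly growing amount over an infinite horizon. Neither bound can be improved (Theorems 4.1 and 4.2, and Appendix C).
- Under the four averaged criteria, Bayesian machines **can** learn whatever can be learned (Corollary 4.4).
- Under the two almost sure day-by-day criteria, they **cannot** in general (Theorem 4.5). For closed classes and absolute distance, they **can** (Theorem 4.6).
- Under the two day-by-day criteria in mean, they **cannot** in general, even for closed classes (Theorem 4.7).

We close with three limits of these results. First, the positive theorems establish that priors exist, and make no claim about computing them. Second, we do not know whether Theorem 4.6 holds for KL divergence. Third, D. Ryabko (2010) also suggested general $f$-divergences. Appendix C covers continuous losses, but we do not treat unbounded divergences other than KL.

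## A. Proofs for Lemmas, Theorems and Corollaries

We use the following standard facts.

**(F1)** Let $E_n\in\mathcal F_n$ for a filtration $(\mathcal F_n)$. Up to a null set, infinitely many $E_n$ occur exactly when $\sum_nP(E_n\mid\mathcal F_{n-1})=\infty$. This is Lévy's Borel–Cantelli lemma.

**(F2)** Let $M_n$ be a square-integrable martingale with increments $D_n$. If $\sum_nED_n^2/n^2<\infty$, then $M_n/n\to0$ almost surely. If $V_n$ is a predictable nondecreasing bound on the sum of the first $n$ conditional variances, then $M_n/V_n\to0$ almost surely on $\{V_n\to\infty\}$.

**(F3)** If the laws $\Pi$ and $P$ are mutually singular, then $\Pi(X^n)/P(X^n)\to0$ $P$-almost surely.

**(F4)** (Fan, 1972.) Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:\mathcal K\times\mathcal K\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. Then some $Q\in\mathcal K$ satisfies $\sup_{Q'}f(Q,Q')\le\sup_{Q'}f(Q',Q')$.

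**Proof of Lemma 3.2.** Let $\mathcal K$ be the closed convex hull of the restrictions of the members of $\mathcal C$ to $\mathcal X^N$. Let $\mathcal V=\{zQ:z\ge0,\ Q\in\mathcal K\}$. This is a closed convex cone in a finite-dimensional space, and its elements vanish on words that are not possible.

For $M\in\mathcal V$, write $|M|$ for the total mass and $M(x)$ for the marginal mass of a word $x$. Define
$$\Psi_n(M)=\frac1{1-\theta}\sum_{x\in\mathcal X^n}M(x)^{1-\theta}R(x)^\theta,\qquad0\le n\le N.$$
Hölder's inequality, applied to the one-letter extensions of each word, gives
$$0\le\Psi_N(M)\le\cdots\le\Psi_1(M)\le\Psi_0(M)=\frac{|M|^{1-\theta}}{1-\theta}. \tag{3}$$

Fix $\eta\in(0,1)$. Let $M_{N+1}$ be $\eta$ times a finite mixture of members of $\mathcal C$ that is positive on all possible words of length $N$. For $n=N,N-1,\ldots,1$, choose $M_n$ to maximize
$$\Psi_n(M)-|M|\qquad\text{over }M\in M_{n+1}+\mathcal V.$$
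A maximizer exists because the objective is continuous and, by (3), tends to $-\infty$ as $|M|\to\infty$.

*The guarantee at each horizon.* For $P\in\mathcal C$ and $u\ge0$, the measure $M_n+uP$ is feasible. Also, $M_n(x)>0$ whenever $P(x)>0$. The right derivative of the objective at $u=0$ therefore exists and is nonpositive. Since $M_1\ge M_n$, we obtain
$$E_P\left(\frac{R(X^n)}{M_1(X^n)}\right)^\theta\le E_P\left(\frac{R(X^n)}{M_n(X^n)}\right)^\theta\le1. \tag{4}$$

*The total mass.* Put $G_n=\Psi_n(M_n)-|M_n|$. Since $M_{N+1}$ is feasible at the first step, $G_N\ge-\eta$. For $n<N$, optimality and (3) give
$$G_n\ge\Psi_n(M_{n+1})-|M_{n+1}|\ge G_{n+1}.$$
Hence $G_1\ge-\eta$. By (3), the mass $z=|M_1|$ satisfies
$$z\le\frac{z^{1-\theta}}{1-\theta}+\eta.$$
If $z\ge1$, division by $z^{1-\theta}$ gives $z^\theta\le(1-\theta)^{-1}+\eta$. This last inequality also holds if $z<1$.

*A finite prior.* The probability vector $M_1/z$ belongs to $\mathcal K$, so it is a limit of finite mixtures of members of $\mathcal C$. It has finitely many coordinates. Some finite mixture $\Pi$ therefore satisfies $\Pi\ge(1-\eta)M_1/z$ on $\mathcal X^N$, and hence on all shorter words. By (4),
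$$E_P\left(\frac{R(X^n)}{\Pi(X^n)}\right)^\theta\le\frac{(1-\theta)^{-1}+\eta}{(1-\eta)^\theta}$$
for all $P\in\mathcal C$ and $n\le N$. For small $\eta$, the right side is at most $c$. Q.E.D.

**Proof of Lemma 3.3.** The priors on the compact set $\mathcal C$ form a weakly compact convex set, and the map $w\mapsto\int P\,dw$ is affine and continuous. Its image $\mathcal K$ is therefore compact and convex.

Choose a countable mixture $\Pi^0\in\mathcal K$ that is positive on every possible word. For $Q\in\mathcal K$, put $\Pi^Q=(\Pi^0+Q)/2$. At every possible word, the forecast of $\Pi^Q$ is continuous in $Q$. Define
$$f_N(Q,Q')=E_{Q'}\max_{n\le N}\sqrt{Z^{\Pi^Q}(X^n)}.$$
Only possible words contribute. Thus $f_N$ is continuous in $Q$ and affine in $Q'$.

Since $Q\le2\Pi^Q$, inequality (2) gives $f_N(Q,Q)\le4$. By (F4), the closed set
$$\mathcal K_N=\{Q\in\mathcal K:f_N(Q,P)\le4\text{ for all }P\in\mathcal C\}$$
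is nonempty. These sets decrease with $N$, so they have a common point $Q$. By monotone convergence, $\Pi^Q$ has the required property. Q.E.D.

**Proof of Theorem 4.1.** The inequalities are trivial when $L_n(P,R)=\infty$, so suppose that this loss is finite.

(i) For the machine of Lemma 3.2, Jensen's inequality gives
$$L_n(P,\Pi)-L_n(P,R)=E_P\log\frac{R(X^n)}{\Pi(X^n)}\le\frac{\log c}{\theta}.$$
As $\theta\downarrow0$, we have $\theta^{-1}\log(1/(1-\theta))\to1$. We can therefore choose $\theta$ and $c$ so that the right side is at most $1+\varepsilon$.

(ii) Choose $\varepsilon>0$ with $1+2\varepsilon\le g(1)$. Put
$$w_1=e^{-\varepsilon},\qquad w_j=(1-e^{-\varepsilon})2^{1-j}\quad(j\ge2),\qquad c_j=1+\varepsilon+\log(1/w_j).$$
The weights sum to one, and $c_1\le g(1)$. Choose $0=N_0<N_1<\cdots$ with $g(N_j)\ge c_{j+1}$ for $j\ge1$.

Let $\Pi^j$ be given by (i) for the horizon $N_j$, and put $\Pi=\sum_jw_j\Pi^j$. If $N_{j-1}<n\le N_j$, then $\Pi\ge w_j\Pi^j$ gives
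$$L_n(P,\Pi)-L_n(P,R)\le c_j\le g(n).$$

(iii) Apply (i) with $\varepsilon=1/N$ for each $N$. Since $\mathcal C$ is compact, a subsequence of the resulting priors converges weakly to a prior on $\mathcal C$. The corresponding mixtures converge on every word. For fixed $P$ and $n$, the loss $L_n(P,\cdot)$ is lower semicontinuous under this convergence. The limiting mixture therefore satisfies the claim. Q.E.D.

**Proof of Theorem 4.2.** Choose positive integers $h$ and $b$ with $D=2^b\ge h$, and put $I=D-h+1$. Identify the words of length $b$ with the numbers $u\in\{1,\ldots,D\}$.

For $1\le i\le I$, the law $P^i$ draws $u$ uniformly from $\{i,\ldots,i+h-1\}$. It then emits $i$ zeros, followed by ones forever. The law of $R$ draws $u$ uniformly from $\{1,\ldots,D\}$ and then emits zeros forever. Let $\mathcal C=\{P^1,\ldots,P^I\}$ and $N=b+I$.

Consider any mixture $\Pi=\sum_lw_lP^l$, and put $w_l=0$ for $l>I$. Under $P^i$, the first $b+i$ bits are $u0^i$, where $u=i+j-1$ and $j$ is uniform on $\{1,\ldots,h\}$. The law $P^l$ can produce this word exactly when $i\le l\le u$. Hence
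$$R(u0^i)=\frac1D,\qquad\Pi(u0^i)=\frac{w_i+\cdots+w_{i+j-1}}h.$$
Thus $L_{b+i}(P^i,R)$ is finite, and the excess loss at time $b+i$ is
$$r_i=\frac1h\sum_{j=1}^h\log\frac h{D(w_i+\cdots+w_{i+j-1})}.$$

For each $j$, we have $\sum_{i=1}^I(w_i+\cdots+w_{i+j-1})\le j$. Convexity of $-\log$ gives
$$\max_ir_i\ge\frac1I\sum_{i=1}^Ir_i\ge\frac1h\sum_{j=1}^h\log\frac{hI}{Dj}=\log\frac ID+\log h-\frac{\log h!}h.$$
By Stirling's formula, $\log h-h^{-1}\log h!\to1$. Taking first $h$ and then $b$ large makes the right side exceed $1-\varepsilon$. Q.E.D.

**Proof of Theorem 4.3.**

*Step 1: competing with a sequence of distributions.* For each $n$, let $r_n$ be a probability vector on $\mathcal X^n$. The vectors need not be consistent with one another. Extend $r_n$ to a law and apply Lemma 3.2 with horizon $n$, $\theta=1/2$ and $c=3$. Mix the resulting machines with weights $1/(n(n+1))$. This gives a discrete Bayesian machine $Q$, positive on all possible words, such that
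$$E_P\sqrt{r_n(X^n)/Q(X^n)}\le3(n+1)\qquad\text{for all }P\in\mathcal C,\ n\ge1. \tag{5}$$
We say that $Q$ *covers* $(r_n)$.

*Step 2: smoothing the given machine.* For $k\ge1$, define a machine $R^k$ by
$$R^k_t(s)=(1-1/k)R_t(s)+1/(km).$$
For $k\ge2$, there is a constant $C_k$ such that
$$d_t(P,R^k)\le3/k+C_ka_t(P,R). \tag{6}$$
Indeed, the left side is a continuous function of $(P_t,R_t)$ on a product of two compact simplices. On the diagonal it is at most $-\log(1-1/k)\le2/k$. On the compact set where it is at least $3/k$, the distance $a_t(P,R)$ is therefore bounded away from zero. This proves (6).

Put $R^*=\sum_{k\ge1}2^{-k}R^k$, a mixture of laws. Since $R^1$ is uniform, $R^*(x)\ge m^{-n}/2$ for $x\in\mathcal X^n$.

*Step 3: the Bayesian machine.* Let $Q^1$ cover the marginals of $R^*$. Given $Q^j$, let $Q^{j+1}$ cover the vectors
$$r_n(x_1\cdots x_n)=Q^j(x_1\cdots x_{n-1})/m.$$
Put $\Pi=\sum_{j\ge1}2^{-j}Q^j$. This is a discrete Bayesian machine on $\mathcal C$.

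Fix $P\in\mathcal C$. We have
$$\log\frac{R^k(X^n)}{\Pi(X^n)}\le(k+1)\log2+\log\frac{R^*(X^n)}{Q^1(X^n)}. \tag{7}$$
By (5) and Jensen's inequality, the expectation of the last term is at most $2\log(3(n+1))$. Together with (6), this gives
$$\limsup_nE_P\bar d_n(P,\Pi)\le3/k+C_k\limsup_nE_P\bar a_n(P,R).$$
Under the hypothesis of (i), the last term vanishes. Letting $k\to\infty$ proves (i).

*Step 4: controlling small forecasts.* Split the series for $\Pi(X^{n-1})$ at $j=mn$. Its tail is at most $2^{-mn}\le m^{-n}\le2R^*(X^n)$. Using $\Pi\ge2^{-j-1}Q^{j+1}$ and $\Pi\ge Q^1/2$, we obtain
$$\frac1{\Pi_n(X_n)}=\frac{\Pi(X^{n-1})}{\Pi(X^n)}\le2\sum_{j=1}^{mn}\frac{Q^j(X^{n-1})}{Q^{j+1}(X^n)}+4\frac{R^*(X^n)}{Q^1(X^n)}.$$
Take square roots, use subadditivity of the square root, and apply (5). For a constant $C$ depending only on $m$,
$$E_P\,\Pi_n(X_n)^{-1/2}\le Cn^2.$$
Hence $P(-\log\Pi_n(X_n)>y)\le Cn^2e^{-y/2}$. Integrating this tail bound gives
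$$E_P\log^2\Pi_n(X_n)=O(\log^2(n+1)). \tag{8}$$

*Step 5: the almost sure statement.* Since $p\log^2p\le1$ on $[0,1]$, we have $E_P\log^2P_n(X_n)\le m$. Also, $|\log R^k_n(X_n)|\le\log(km)$.

Let $Q$ be $\Pi$ or $R^k$. The variables
$$\log\frac{P_n(X_n)}{Q_n(X_n)}-d_n(P,Q)$$
are martingale differences under $P$. By (8) and the preceding bounds, their second moments are $O(\log^2(n+1))$. By (F2), their averages tend to zero almost surely. Subtracting the two cases gives
$$\bar d_n(P,\Pi)=\bar d_n(P,R^k)+\frac1n\log\frac{R^k(X^n)}{\Pi(X^n)}+o(1)\qquad P\text{-a.s.} \tag{9}$$

By (5) and Markov's inequality,
$$P\big(R^*(X^n)/Q^1(X^n)>n^6\big)\le3(n+1)/n^3.$$
These probabilities are summable. By (7) and Borel–Cantelli, the logarithmic term in (9) therefore has nonpositive upper limit almost surely.

Under the hypothesis of (ii), inequality (6) now gives $\limsup_n\bar d_n(P,\Pi)\le3/k$ almost surely, for every $k\ge2$. This proves (ii). Q.E.D.

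**Proof of Corollary 4.4.** Pinsker's and Jensen's inequalities give $2\bar a_n^2\le\bar d_n$ and $2(E_P\bar a_n)^2\le E_P\bar d_n$. In either mode of convergence, averaged KL learning therefore implies averaged learning in absolute distance. Theorem 4.3 leads from the latter, for any machine, to the former, for a discrete Bayesian machine. Q.E.D.

**Proof of Theorem 4.5.** Let $\mathcal F_n$ be generated by the first $n$ blocks. By Hoeffding's inequality, the signal in block $n$ is high with probability at most $e^{-n/32}$ if $n\notin A$. It is high with probability at least $1-e^{-n/32}$ if $n\in A$. Consequently, for every $A\subseteq\mathbb N$,
$$\text{the set of blocks with a high signal differs from }A\text{ by a finite set, }P_A\text{-a.s.} \tag{10}$$

We also need one calculation. Suppose that a test segment is set to all ones with probability $q<1$ and is otherwise uniform. Once a zero has appeared, the remaining bits are fair. After $j$ initial ones, with $j$ less than the length of the segment, the probability of another one is
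$$\frac12+\frac12\cdot\frac{q2^j}{q2^j+1-q}. \tag{11}$$

*Step 1: the fair coin learns the class.* Let $A$ be infinite. By (10), almost surely there is a finite $C$ such that $K_n\ge k-C$ when $n$ is the $k$th element of $A$. Hence
$$\sum_{n\in A}2^{-K_n}<\infty\qquad P_A\text{-a.s.}$$

For $n\in A$, the conditional probability that the test segment begins with $K_n+1$ ones is at most $\delta_n+2^{-K_n-1}\le2^{-K_n}$. Here $K_n+1\le n$, so the segment is long enough. By (F1), this happens in only finitely many blocks of $A$.

In every other block of $A$, the initial run of ones has length at most $K_n$. By (11), all true probabilities in its test segment lie within $\delta_n2^{K_n}\le2^{-K_n}$ of $1/2$. Those in its signal segment lie within $1/(4n)$ of $1/2$. Outside $A$, all true probabilities equal $1/2$.

Thus $a_t(P_A,U)\to0$ almost surely. For any binary law $P$,
$$d_t(P,U)\le4a_t(P,U)^2\le1, \tag{12}$$
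because KL divergence is at most chi-squared divergence. All eight criteria follow by averaging and bounded convergence.

*Step 2: the machine keeps expecting Nature to act.* The map $A\mapsto P_A$ is continuous and injective on $\{0,1\}^{\mathbb N}$. We may therefore regard any prior on $\mathcal C_1$ as a prior on infinite sets. Fix such a prior, with Bayesian machine $\Pi$.

Let $h_n$ be the posterior probability that $n\in A$, given the first $n-1$ blocks. It is defined on every history. We claim that, for every finite set $F$,
$$\sum_nh_n=\infty\qquad P_F\text{-a.s.} \tag{13}$$

By (10), infinitely many signals are high with $\Pi$-probability one and with $P_F$-probability zero. So $\Pi$ and $P_F$ are singular. Let $W_n>0$ be the likelihood ratio of $\Pi$ to $P_F$ on the first $n$ blocks. By (F3), $W_n\to0$ $P_F$-almost surely.

For $n$ beyond all elements of $F$, block $n$ is conditionally uniform under $P_F$. Its conditional law under $\Pi$ is at least $1-h_n$ times the uniform law. Therefore
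$$W_n\ge(1-h_n)W_{n-1}.$$
If $\sum_nh_n<\infty$ on a path, some tail of the product $\prod_n(1-h_n)$ is positive. Then $W_n$ stays bounded away from zero on that path. This proves (13).

*Step 3: coincidences mislead the machine.* Under $\Pi$, given $\mathcal F_{n-1}$, the test segment of block $n$ is set to all ones with probability $q_n=h_n\delta_n$ and is otherwise uniform. By (10), $K_n$ is bounded $P_F$-almost surely. Thus (13) gives $\sum_nq_n=\infty$ $P_F$-almost surely.

Fix an integer $B\ge1$. Call $n$ *eligible* if it lies beyond all elements of $F$, $2^{n-1}\ge B$, and $q_n\ge2^{-n}$. Eligibility is determined by $\mathcal F_{n-1}$. The sum of $q_n$ over ineligible $n$ is finite, so the sum over eligible $n$ is infinite $P_F$-almost surely.

For eligible $n$, let $j_n$ be the least integer with $q_n2^{j_n}\ge B$. Then
$$1\le j_n\le2n-1,\qquad2^{-j_n}>\frac{q_n}{2B}.$$
Under $P_F$, the test segment begins with $j_n$ ones with conditional probability $2^{-j_n}$. By (F1), this occurs for infinitely many eligible $n$.

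On each such occasion, (11) shows that the machine's next forecast of a one is at least $1-\frac1{2(B+1)}$. Since $B$ was arbitrary,
$$\limsup_t\Pi_t(1)=1\qquad P_F\text{-a.s., for every finite }F. \tag{14}$$

*Step 4: Nature makes each pause finite.* Set $F_0=\varnothing$ and $n_0=0$. Suppose that $F_k\subseteq\{1,\ldots,n_k\}$ has been chosen. By (14), we can choose $n_{k+1}>n_k$ so large that the event
$$E_k=\{\Pi_t(1)>1-2^{-k}\text{ on some day of a block }n\text{ with }n_k<n<n_{k+1}\}$$
has $P_{F_k}$-probability at least $1-2^{-k}$. Put $F_{k+1}=F_k\cup\{n_{k+1}\}$.

The set $A=\bigcup_kF_k$ is infinite, so $P_A\in\mathcal C_1$. The laws $P_A$ and $P_{F_k}$ agree on the blocks before $n_{k+1}$. Hence $P_A(E_k)\ge1-2^{-k}$. By Borel–Cantelli, all but finitely many $E_k$ occur, so $\limsup_t\Pi_t(1)=1$ $P_A$-almost surely.

By Step 1, the true probabilities tend to $1/2$. Thus $\limsup_ta_t(P_A,\Pi)=1/2$ almost surely. By Pinsker's inequality, $d_t(P_A,\Pi)$ does not tend to zero either. Q.E.D.

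**Proof of Theorem 4.6.** Let $R$ learn $\mathcal C$ in the stated sense. We construct a betting rule that checks a machine's calibration on the days when it disagrees with $R$.

View forecasts as vectors in $\mathbb R^m$, with the Euclidean norm and standard basis $(e_s)$. For a machine $\Pi$ and an integer $k\ge1$, put
$$u_t=R_t-\Pi_t,\qquad\lambda_t^k=\tfrac18\max\{a_t(R,\Pi)-1/k,\,0\},\qquad y_t^k=\lambda_t^k\langle u_t,e_{X_t}-\Pi_t\rangle.$$
The simplex has diameter $\sqrt2$, and $\lambda_t^k\le1/8$. Therefore
$$|y_t^k|\le\tfrac14,\qquad(y_t^k)^2\le\tfrac14\lambda_t^k\|u_t\|^2. \tag{15}$$

Each $y_t^k$ has mean zero under the forecast $\Pi_t$. It follows that
$$Z^\Pi(X^n)=\sum_{k\ge1}2^{-k}\prod_{t\le n}(1+y_t^k)$$
defines a continuous betting rule; the series converges uniformly for each fixed $n$. Let $\Pi$ be given by Lemma 3.3, and fix $P\in\mathcal C$. Almost surely, each of the products above is bounded in $n$.

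Fix $k$ and omit it from the notation. Put $V_n=\sum_{t\le n}\lambda_t\|u_t\|^2$. We have
$$E_P(y_t\mid X^{t-1})=\lambda_t\|u_t\|^2+\lambda_t\langle u_t,P_t-R_t\rangle.$$
Whenever $\lambda_t>0$, we have $\|u_t\|\ge2/(k\sqrt m)$. Also, $\|P_t-R_t\|\to0$ almost surely. The conditional expectation is therefore at least $\frac34\lambda_t\|u_t\|^2$ for all large $t$.

Let $M_n=\sum_{t\le n}(y_t-E_P(y_t\mid X^{t-1}))$. Using (15) and $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, we obtain
$$\sum_{t\le n}\log(1+y_t)\ge\tfrac12V_n+M_n-C$$
for an almost surely finite random constant $C$.

By (15), the first $n$ conditional variances of $M$ sum to at most $V_n$. By (F2), the right side tends to infinity almost surely on $\{V_n\to\infty\}$. The left side is bounded above, so $V_n$ is bounded almost surely.

Every day with $a_t(R,\Pi)\ge2/k$ adds at least $2/(k^3m)$ to $V_n$. There are thus only finitely many such days. Since $k$ was arbitrary, $a_t(R,\Pi)\to0$ almost surely. The triangle inequality gives $a_t(P,\Pi)\to0$. Q.E.D.

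**Proof of Theorem 4.7.** The class $\mathcal C_2$ is the image of the compact space $\prod_k\{1,\ldots,N_k\}$ under a continuous injection. It is therefore closed, and its priors are priors on the sequences $(i_k)$. All true conditional probabilities lie in $[1/4,3/4]$, so every word has positive probability.

By Hoeffding's inequality, a signal in stage $k$ is high with probability at most $e^{-k/32}$ in an ordinary round. It is high with probability at least $1-e^{-k/32}$ in the special round. By (12), every $P\in\mathcal C_2$ and every day $t$ of stage $k$ satisfy
$$E_Pd_t(P,U)\le\max\left\{\frac1{4k^2},\ \frac{e^{-k/32}}4\right\}.$$
This proves the assertion about $U$.

Now fix a Bayesian machine $\Pi$. We choose Nature's sequence inductively. Suppose that $i_1,\ldots,i_{k-1}$ are fixed. They determine the true distribution of the data $Y$ before stage $k$.

Let $v_i(Y)$ be the machine's posterior probability, given $Y$, that round $i$ of stage $k$ is special. Since $\sum_iv_i(Y)=1$, some $j$ satisfies $Ev_j(Y)\le1/N_k$ under the true distribution of $Y$. Set $i_k=j$. Let $P$ be the law obtained by making this choice at every stage.

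Consider the data of stage $k$ up to, but excluding, the test bit of round $j$. Let $\Lambda_i$ be their likelihood when round $i$ is special, divided by their likelihood when every round is ordinary. These likelihoods do not depend on $Y$ or on Nature's choices in other stages. They differ in at most $k^3+1$ factors, each by a ratio in $[1/3,3]$. Thus
$$B_k^{-1}\le\Lambda_i\le B_k,\qquad B_k=3^{k^3+1}.$$
The posterior probability at this point that round $j$ is special is
$$p=\frac{v_j(Y)\Lambda_j}{\sum_iv_i(Y)\Lambda_i}\le B_k^2v_j(Y).$$
Hence $E_Pp\le B_k^2/N_k=1/k$.

If the signal in round $j$ is high, the machine gives probability $3/4-p/4$ to a one at the test bit. The true probability is $1/2$. On the day $t_k$ of this bit, therefore,
$$E_Pa_{t_k}(P,\Pi)\ge\tfrac14\left(1-e^{-k/32}-\tfrac1k\right).$$
The right side tends to $1/4$. Failure in KL divergence follows from Pinsker's and Jensen's inequalities. Q.E.D.

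## B. Some Literature for the Criteria and the Proofs

Almost sure day-by-day learning in absolute distance is the weak merging of Kalai and Lehrer (1994). Its averaged version is the almost weak merging of Lehrer and Smorodinsky (1996). For a countable class, any prior with positive weight on every member achieves weak merging, by Blackwell and Dubins (1962). Noguchi (2015) characterizes the classes with which some law weakly merges, without requiring that law to be a mixture over the class. Theorem 4.5 shows that this requirement changes which classes can be learned.

The closest earlier results are those of D. Ryabko (2010, 2019) described in the Introduction. His proofs build finite mixtures for separate horizons and sum them with weights. We follow that pattern in Theorem 4.1(ii) and in Step 1 of the proof of Theorem 4.3. The two statements in mean in Corollary 4.4 can also be obtained from his 2010 theorem, after the smoothing in (6).

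Ryabko and Hutter (2008) compare the different prediction criteria. They also show that mixing a good predictor with another law can spoil its day-by-day forecasts. Our counterexamples show that a class can make failure unavoidable for every prior.

For a single horizon, the first-order condition in (4) is familiar from reverse information projection (Li, 1999; Grünwald et al., 2024). Larsson et al. (2025) also treat projections in Rényi divergence. What we add is the backward pass with a common budget for all horizons, and the example showing that its constant is optimal. The fixed-point method of Lemma 3.3 goes back to Levin (1976). It is used for calibration by Kakade and Foster (2004) and Vovk et al. (2005). The passage from calibration to merging in Theorem 4.6 is in the spirit of Kalai et al. (1999).

Freedman (1965) and Belot (2013) study the contrast between a Bayesian's certainty of success and failure on topologically large sets. Step 4 of the proof of Theorem 4.5 is a diagonal construction of the kind used by Bailey (1976), B. Ryabko (1988), and Morvai and Weiss (2005). Those constructions defeat every estimator of the type considered. Ours defeats every Bayesian machine while a constant forecast succeeds.

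## C. More Detailed Remarks

**On Theorem 4.1(ii).** For completeness, we give a short argument for the fact, due to D. Ryabko (2019), that bounded excess loss is impossible in general. Let $\mathcal C$ consist of the point masses on eventually zero binary sequences, and let $R=U$. For every Bayesian machine $\Pi$ on $\mathcal C$, the numbers $\beta_n=\Pi(X_n=1)$ tend to zero. Some word $x$ of length $n$ ending in $1$ has $\Pi(x)\le\beta_n2^{1-n}$. For the point mass $P$ on $x000\cdots$,
$$L_n(P,\Pi)-L_n(P,U)\ge\log\frac1{2\beta_n}.$$
The worst excess loss over $\mathcal C$ therefore tends to infinity.

**On Theorem 4.5.** The failure is visible as miscalibration. Under the law constructed in Step 4, there are almost surely infinitely many days with $\Pi_t(1)>3/4$. These days are selected predictably, and the true probabilities on them tend to $1/2$. By (F2), the frequency of ones on these days tends to $1/2$, although every forecast on them exceeds $3/4$.

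**On other losses.** Let $\ell(p,q)$ be a finite, continuous, nonnegative function of two forecasts that vanishes exactly when $p=q$. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$\ell\le\varepsilon+C_\varepsilon a\qquad\text{and}\qquad a\le\varepsilon+C_\varepsilon\ell.$$
Each of the four forms of learning in $\ell$ is therefore equivalent to the same form in absolute distance. All our conclusions on learning in absolute distance hold for such losses. Examples are squared Euclidean distance, Hellinger distance and Jensen–Shannon divergence.
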